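\documentclass{article}
\usepackage{fullpage}
\usepackage{natbib}
\usepackage{amssymb,amsmath,amsthm}

\def\E{\mathbb{E}}
\def\Var{\mathrm{Var}}
\def\tr{\mathrm{tr}}
\def\eps{\varepsilon}
\def\tO{\widetilde O}
\def\one{\mathbf{1}}
\def\TV{d_{\mathrm{TV}}}
\def\Fr{\mathrm{F}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Optimal Equivalence Testing under Subcube Conditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider testing whether two unknown distributions on $[d]^n$ are equal or $\eps$-far in total variation, when each can be sampled after fixing any set of coordinates. We show that the query complexity is
$\min\{(nd)^{3/4}/\eps,\ nd^{2/3}/\eps^{4/3}\}+\sqrt{nd}/\eps^2$,
up to polylogarithmic factors. On the hypercube this is $\widetilde\Theta(n^{3/4}/\eps+\sqrt n/\eps^2)$, which improves on the $\tO(n/\eps^2)$ tester of Adar, Fischer and Levi (2024) and closes the gap to the lower bound. The lower bound already holds for product distributions, so arbitrary dependence between coordinates costs only polylogarithmic factors. Our main tool is an adaptive procedure that samples a random restriction with probability weighted by the squared Frobenius norm of its conditional covariance, without estimating that covariance.
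\end{abstract}

\section{Introduction}

Generative models of discrete data (masked language models, graphical models, synthetic databases) can often complete a partially specified record. When one such model is meant to replace another, we would like to check that the two define the same distribution. With ordinary samples this takes exponentially many draws in the number of attributes. The ability to complete records makes the task much cheaper, and it is natural to ask by how much.

This is the problem of \emph{equivalence testing with subcube conditioning}. Conditional sampling was introduced by \citet{cfgm} and \citet{crs}. \citet{bc} studied subcube queries and gave an equivalence tester on $\{0,1\}^n$ with $\tO(n^2/\eps^2)$ queries. \citet{afl} improved this to $\tO(n/\eps^2)$, the best published bound that we know of, and asked whether linear dependence on $n$ can be avoided even for fixed $\eps$. The easier problem of testing uniformity takes $\tO(\sqrt n/\eps^2)$ queries \citep{ccklw}, with an extra factor polynomial in the alphabet size on hypergrids \citep{cm}. The known lower bounds come from product distributions, for which conditioning does not help. \citet{cdks} showed that equivalence of two products on $\{0,1\}^n$ takes $\Theta(n^{3/4}/\eps+\sqrt n/\eps^2)$ samples, and \citet{bgkv} studied products over larger alphabets.

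We show that product distributions are the hardest case. On $[d]^n$ the query complexity is
\begin{align}
\label{eq:rate}
B^* = \min\Big\{\frac{(nd)^{3/4}}{\eps},\ \frac{n\,d^{2/3}}{\eps^{4/3}}\Big\}+\frac{\sqrt{nd}}{\eps^2}
\end{align}
up to polylogarithmic factors (Theorems~\ref{thm:upper} and~\ref{thm:lower}). Our tester reveals random coordinates of a sample, and at a chosen moment compares all conditional marginals of the two distributions at once. The difficulty is to choose the moment. The marginals may differ only during a few steps whose location depends on the sample, and correlations may make the comparison noisy during exactly those steps. We use the noise to find them: large covariance forces the conditional mean to move, and such moves can be located by a randomized search.

\section{Notation and setup}

Let $P$ and $Q$ be distributions on $[d]^n$, with $d\ge2$. A query names one of them, fixes the values of some coordinates, and returns an independent sample from the conditional distribution. Our results hold under any convention for subcubes of probability zero. A tester must accept if $P=Q$ and reject if $\TV(P,Q)>\eps$, each with probability at least $2/3$.

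The symbols $\tO$, $\lesssim$ and $\gtrsim$ hide factors polylogarithmic in $nd/\eps$. A number is \emph{dyadic} if it is an integer power of two. For the upper bound we assume that $n$ exceeds a large constant, by appending constant coordinates if necessary.

A \emph{cell} is a pair $c=(i,\sigma)\in[n]\times[d]$, and $\phi(x)\in\{0,1\}^{nd}$ has entries $\phi_{(i,\sigma)}(x)=\one\{x_i=\sigma\}$. Let $T=\lceil n\ln(2n)\rceil+1$. Draw $X\sim P$ and independent uniform indices $i_1,i_2,\ldots\in[n]$, and define
\[
\omega_t=\big((i_1,X_{i_1}),\ldots,(i_t,X_{i_t})\big)\quad(t<T),\qquad
\omega_t=(t,\omega_{T-1},X)\quad(t\ge T).
\]
A \emph{state} $\omega$ is a possible value of some $\omega_t$, and $P(\omega)$ is its probability. A state determines its time and all its \emph{prefixes}, among which we count the state itself. One query suffices to draw a fresh continuation of the process from any state. We write
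\[
M(\omega)=\E[\phi(X)\mid\omega],\qquad \Sigma(\omega)=\mathrm{Cov}(\phi(X)\mid\omega),
\]
and use a subscript $J$ for restriction to a set of cells. The process $M(\omega_t)$ is a martingale, and
\begin{align}
\label{eq:trace}
\|\Sigma_J\|_{\Fr}\le\tr\,\Sigma_J\le\|M_J\|_1\le n .
\end{align}
The same objects are defined for $Q$, and we add superscripts when both distributions are involved.

The tester calls at most $\mathrm{poly}(nd/\eps)$ estimation and rejection sampling routines. At logarithmic cost, each fails with probability at most $(\eps/nd)^{C}$ for a large constant $C$. We analyze an idealized tester in which every call is conditioned on success, given its input. This changes the acceptance probability by at most $0.01$.

\section{A family of local tests}

We compare means using the inner product statistic of \citet{bs} and \citet{cq}, in a split-sample form.

\begin{lemma}
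\label{lem:U}
Consider two distributions on vectors, with difference of means $\mu$ and covariances $\Sigma,\Sigma'$, and let $F=\|\Sigma\|_{\Fr}+\|\Sigma'\|_{\Fr}$. For $m\ge1$ and $\eta\in(0,1]$, there is a statistic $U$ using $O(m/\eta^2)$ samples such that, with probability at least $15/16$,
\[
\big|U-\|\mu\|^2\big|\le\eta\,\big(\|\mu\|^2+F/m\big).
\]
If the two distributions are equal, then $U$ is symmetric about zero.
\end{lemma}
\begin{proof}
Let $k=\lceil16m/\eta^2\rceil$. Let $V,V'$ be independent copies of the difference of the two $k$-sample means, and put $U=\langle V,V'\rangle$. Then $\E U=\|\mu\|^2$, and with $C=(\Sigma+\Sigma')/k$,
\[
\Var(U)=2\mu^\top C\mu+\|C\|_{\Fr}^2\le\frac{\eta^2}{16}\big(\|\mu\|^2+F/m\big)^2 .
\]
The bound follows from Chebyshev's inequality. If the distributions are equal, $V$ is symmetric, and hence so is $U$.
\end{proof}

As in \citet{batu}, we first discard heavy cells. For a state with positive probability under both distributions, define
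\[
\mu=M^P-M^Q,\qquad J_q=\{c:\max(M^P_c,M^Q_c)\le q\},\qquad
F_q=\|\Sigma^P_{J_q}\|_{\Fr}+\|\Sigma^Q_{J_q}\|_{\Fr}.
\]
For dyadic $m\ge1$, the state is \emph{$m$-detectable} if $\|\mu_{J_q}\|^2>F_{4q}/m$ for some dyadic $q\in[1/m,1]$.

The \emph{local test of size $m$} does the following for each such $q$. From $\tO(1/q)$ conditional samples it finds, by Chernoff bounds, a set $J$ with $J_q\subseteq J\subseteq J_{4q}$. From fresh samples it computes logarithmically many copies of $U$ for the vectors $\phi_J(X)$, with $\eta=1/2$. It rejects if at least three quarters of the copies are positive. By Lemma~\ref{lem:U}, this test uses $\tO(m)$ queries, accepts when $P=Q$, and rejects at every $m$-detectable state, up to the failure probability fixed above.

\section{Bayes risk and covariance}

The cost of a local test grows with the conditional covariance. We now show that large covariance can be recognized by the subsequent movement of the mean. The expected squared movement is the reduction in the Bayes risk of predicting $\phi(X)$, so any predictor gives a lower bound on it. We use one that is additive over the revealed coordinates. The result is a form of the pinning lemma \citep{montanari,rt}, and the comparison with a linear predictor follows \citet{em}.

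\begin{lemma}
\label{lem:move}
Suppose that $M_c(\omega_t)\le q$ for all $c\in J$, and let $f=\|\Sigma_J(\omega_t)\|_{\Fr}$. For every integer $\ell\ge1$,
\[
\E\big[\|M_J(\omega_{t+\ell})-M_J(\omega_t)\|^2\mid\omega_t\big]
\ge\frac{f^2}{\min\{f,nq\}+nq/\ell}\ge f-\frac{nq}{\ell}.
\]
\end{lemma}
\begin{proof}
Condition on $\omega_t$ and write $\Sigma=\Sigma_J(\omega_t)$. If $t+\ell\ge T$, the left side is $\tr\,\Sigma$, which is at least $f^2/\|\Sigma\|_{\mathrm{op}}$ when $f>0$. Let $E_i$ project onto the cells of coordinate $i$. These cells are mutually exclusive, so $E_i\Sigma E_i\preceq qE_i$. By Cauchy--Schwarz, $\Sigma\preceq n\sum_iE_i\Sigma E_i\preceq nqI$. Hence $\|\Sigma\|_{\mathrm{op}}\le\min\{f,nq\}$, which settles this case.

Otherwise put $V=\phi_J(X)-M_J(\omega_t)$ and
\[
Y=\frac n\ell\sum_{k=t+1}^{t+\ell}E_{i_k}V .
\]
The vector $Y$ is a function of $\omega_{t+\ell}$. It satisfies $\E[Y\mid X]=V$ and $\E[YY^\top]\preceq\Sigma+(nq/\ell)I$. With $\Delta=\E[V\mid\omega_{t+\ell}]$ we therefore have
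\[
\E\langle\Delta,\Sigma Y\rangle=\E\langle V,\Sigma V\rangle=f^2,\qquad
\E\|\Sigma Y\|^2\le f^2\big(\|\Sigma\|_{\mathrm{op}}+nq/\ell\big).
\]
Cauchy--Schwarz gives the claimed bound on $\E\|\Delta\|^2$.
\end{proof}

\section{Searching for moves of the mean}

This section and the next concern a single distribution $P$. Fix a starting state $\omega_{t_0}$ with $t_0<T$, a set of cells $J$, and a dyadic $q\le1$. Write
\[
D(s,u)=\|M_J(\omega_u)-M_J(\omega_s)\|^2 .
\]
We want to sample short intervals of time, together with their paths, with weight $D$. Binary search along one path does not achieve this, because the moves in two parts of an interval can cancel. They cannot cancel in expectation, since martingale increments are orthogonal. Our search therefore sometimes discards the later part of its path and draws it again.

Set
\[
h=\lceil\log_2T\rceil+32,\qquad R=32h,\qquad H=Rh .
\]
We use an unbalanced tree of intervals with root $[t_0,t_0+T]$. A node $I=[s,u]$ of length $|I|=u-s\ge R$ is split at $v=u-\lceil|I|/R\rceil$, and shorter nodes are leaves. Both children have length at least $|I|/R$. The left child has length at most $(1-1/R)|I|$, and the right child at most $2|I|/R$. A branch thus has at most $H$ steps, of which at most $h$ go right. Let $\theta_I=nq/|I|$.

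\begin{lemma}
\label{lem:search}
Let $Z>0$ satisfy $\|M_J(\omega_{t_0})\|_1\le Z$ and $\|\phi_J(x)\|_1\le Z/q$ for all $x$. There is a random walk down the tree that uses $\tO(1/q)$ queries and carries a state $\omega_u$ at each node $[s,u]$ it visits, with the following property. For every node $I=[s,u]$ and every $\omega_u$ extending $\omega_{t_0}$,
\[
\pi_I(\omega_u):=\frac{\Pr[\text{the walk visits $I$ carrying $\omega_u$}]}{P(\omega_u\mid\omega_{t_0})}
\ge\frac{c_0}{Z}\,\big[D(s,u)-\theta_I\big]_+ ,
\]
where $c_0>0$ is an absolute constant.
\end{lemma}
\begin{proof}
Define
\[
\gamma=\frac1h,\quad K=\frac{48}{\gamma^2},\quad\delta=\frac1H,\quad\beta=\frac1{4H^2},\quad\kappa=\gamma\beta,\quad\eta=\frac{\gamma\kappa}{11},
\]
and note that $4R^2\kappa=h^{-3}\le\delta$. Let $\nu_t=q\|\Sigma_J(\omega_t)\|_{\Fr}$. Taking a median of copies of $U$ from Lemma~\ref{lem:U}, with $m=1/q$, we obtain from $\tO(1/q)$ queries an estimate $\hat D(s,u)\ge0$ with
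\begin{align}
\label{eq:acc}
|\hat D(s,u)-D(s,u)|\le\eta\,\big(D(s,u)+\nu_s+\nu_u\big).
\end{align}
If $v$ splits $I=[s,u]$, then Lemma~\ref{lem:move} with the trivial bound $M_c\le1$, multiplied by $q\le1$, gives
\begin{align}
\label{eq:noise}
\E[D(v,u)\mid\omega_v]\ge\nu_v-R\theta_I .
\end{align}

\emph{The walk.} It starts in one of three ways, chosen uniformly.
\begin{itemize}
\item Draw a continuation and visit the root.
\item Draw up to $1/q$ continuations, accepting each with probability $q\|\phi_J(X)\|_1/(2Z)$. Visit the root with the first accepted one, and halt if there is none.
\item Draw a continuation and visit a uniformly random non-root node with left endpoint $t_0$.
\end{itemize}
The walk halts at a leaf. At a node $I=[s,u]$ with split point $v$, it \emph{jumps} with probability $\delta$ to a uniformly random descendant having $v$ as an endpoint. There are at most $2H$ of these. It then carries $\omega_v$, freshly continued if necessary.

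Otherwise it makes a \emph{regular move}. It sets $\tau=\theta_I$, computes fresh estimates $\hat a=\hat D(s,v)$ and $\hat b=\hat D(v,u)$, and proceeds as follows.
\begin{enumerate}
\item[(i)] If $\hat a\le(1+\frac1{2R})\tau$, go right with the current path.
\item[(ii)] If (i) does not apply and $\hat b>K\hat a$, then with probability $1-\gamma$ go right with the current path.
\item[(iii)] In all remaining cases keep $\omega_v$ and $\hat a$, and toss a fair coin until a move is made. On heads, go left with probability $(\hat a-\tau)/(K\hat a)$. On tails, draw a new continuation $\omega_u$ and a new estimate $\hat b$, and go right with this path with probability $\hat b\,\one\{\hat b\le K\hat a\}/(K\hat a)$.
\end{enumerate}
Each toss in (iii) produces a move with probability at least $1/(2K(2R+1))$. The total cost is thus $\tO(1/q)$.

\emph{The invariant.} For a node $I=[s,u]$ at depth $k$, reached by $r$ right steps, let
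\[
c_I=\frac{(1-\delta)^{3k}(1-3\gamma)^r}{12Z},\qquad
\Pi_I=\big[D(s,u)+\beta(\nu_s+\nu_u)-\theta_I\big]_+ .
\]
We prove $\pi_I\ge c_I\Pi_I$ by induction on depth. This implies the lemma because $k\le H$ and $r\le h$.

At the root, each trial in the second way of starting accepts with probability at most $q/2$. Each of the $1/q$ trials is therefore reached with probability at least $1/2$, and $\pi_I\ge\frac13+\|\phi_J(X)\|_1/(12Z)$. Also $\nu_u=0$, and $\nu_s\le Z$ by \eqref{eq:trace}, so $\Pi_I\le\|\phi_J(X)\|_1+2Z$. The invariant holds there.

\emph{Contribution of jumps.} Let $I'=[s',u']$ be a non-root node. If an endpoint $v$ of $I'$ is the split point of an ancestor $I$, then jumps from $I$ contribute to $\pi_{I'}$ at least
\[
\frac{\delta}{2H}\,c_I\,\E[\Pi_I\mid\omega_v]\ge2\beta c_{I'}\,(\nu_v-2R\theta_{I'}),
\]
by orthogonality and \eqref{eq:noise}. For the endpoint $t_0$, the third way of starting contributes at least $1/(3H)$, which exceeds the same expression. For the endpoint $t_0+T$ the expression is negative. The two endpoints correspond to different ways of arriving at $I'$, so their contributions add. Since $8\beta R\le1/(4R)$, it remains to show that the regular move from the parent contributes at least
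\begin{align}
\label{eq:goal}
c_{I'}\Big[D(s',u')-\beta(\nu_{s'}+\nu_{u'})-\Big(1-\frac1{4R}\Big)\theta_{I'}\Big].
\end{align}

\emph{Mass that is redrawn.} Let $I=[s,u]$ be the parent and $v$ its split point. Outgoing densities are monotone and linear in the incoming density. We may therefore give the regular move the incoming density $\Pi=\Pi_I$, and restore the factor $(1-\delta)c_I$ at the end. Fix $\omega_v$ and $\hat a$, and let $\E$ average over a continuation $\omega_u$ drawn from $P$ and over $\hat b$. Write $a=D(s,v)$, $b=D(v,u)$ and $N=\nu_s+\nu_v+\nu_u$. Then
\begin{align}
\label{eq:cross}
D(s,u)=a+b+\xi,\qquad\E\xi=0,\qquad|\xi|\le2\sqrt{ab}\le\gamma b/2+2a/\gamma .
\end{align}
On the event $\mathcal E=\{\hat b>K\hat a\}$, \eqref{eq:acc} gives $a\le4b/K+3\eta N$, that is,
\begin{align}
\label{eq:tail}
3a/\gamma\le\gamma b/4+9\eta N/\gamma .
\end{align}

Suppose that (i) does not apply. The mass entering (iii) is $S=\E[(\one_{\mathcal E^c}+\gamma\one_{\mathcal E})\Pi]$. That step sends mass $S(\hat a-\tau)/W$ to the left and density $S\hat b\one_{\mathcal E^c}/W$ to the right, where
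\[
W=\hat a-\tau+\E[\hat b\one_{\mathcal E^c}]\ge\frac{\tau}{2R}.
\]
We claim that $S\ge(1-\delta)W$. Since $\E\xi=0$, the term $\xi$ contributes $-(1-\gamma)\E[\xi\one_{\mathcal E}]$ to $S$ once the positive part in $\Pi$ is dropped. Applying \eqref{eq:cross}, \eqref{eq:tail} and \eqref{eq:noise} in turn,
\begin{align*}
S&\ge a-\tau+\E[b\one_{\mathcal E^c}]+\E\big[(\gamma b/2-3a/\gamma)\one_{\mathcal E}\big]+\kappa\,\E[\nu_s+\nu_u]\\
&\ge a-\tau+(1-\kappa)\E[b\one_{\mathcal E^c}]+\kappa\,\E b+\kappa\,\E[\nu_s+\nu_u]-(9\eta/\gamma)\,\E N\\
&\ge a-\tau+(1-\kappa)\E[b\one_{\mathcal E^c}]+2\eta\,\E N-\kappa R\tau .
\end{align*}
By \eqref{eq:acc}, $W+\tau\le(1+\eta)(a+\E[b\one_{\mathcal E^c}])+2\eta\,\E N$. Consequently
\[
S\ge(1-2\kappa)W-(R+2)\kappa\tau\ge(1-4R^2\kappa)W\ge(1-\delta)W .
\]

\emph{The left child.} Whether or not (i) applies, the left child $I'$ receives at least $(1-\delta)[\hat a-(1+\frac1{2R})\tau]_+$. Using \eqref{eq:acc}, $\tau\le(1-1/R)\theta_{I'}$ and $\eta\le1/(4R)$, this is at least
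\[
(1-\delta)(1-\eta)\Big[a-2\eta(\nu_s+\nu_v)-\Big(1-\frac1{4R}\Big)\theta_{I'}\Big]_+ .
\]
Restoring the factor $(1-\delta)c_I$ gives \eqref{eq:goal}.

\emph{The right child.} If (i) applies or $\mathcal E$ holds, the right child $I'$ receives density at least $(1-\gamma)\Pi$. In the first case $a\le3\tau+2\eta N$, and in the second \eqref{eq:tail} holds. In both, $2a/\gamma\le\gamma b/4+6\tau/\gamma+\kappa N$, so \eqref{eq:cross} gives
\[
\Pi\ge(1-\gamma)b-\kappa\nu_v-7\tau/\gamma .
\]
In the remaining case the right child receives at least $(1-\delta)\hat b$. For all values of the estimates, it therefore receives at least
\[
\big[(1-3\gamma)b-\kappa(\nu_v+\nu_u)-7\tau/\gamma\big]_+
\ge(1-3\gamma)\big[b-\beta(\nu_v+\nu_u)-\theta_{I'}/2\big]_+ ,
\]
where we used $\tau\le2\theta_{I'}/R=\gamma\theta_{I'}/16$ and $\gamma\le1/32$. This gives \eqref{eq:goal} and completes the induction.
\end{proof}

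We turn the walk into a list of $\tO(1)$ states. For each visited node $[s,u]$, we list the prefix at its split point, if it has one. For each dyadic $L\in[1,4T]$, we also list the prefix at a uniform time in $\{u-L+1,\ldots,u\}$. Times outside $[t_0,T)$ are ignored. We call this procedure the \emph{search}. For any node $I=[s,u]$ and any state $\omega_t$ extending $\omega_{t_0}$ with $t\le u$ and $t<T$, Lemma~\ref{lem:search} gives
\begin{align}
\label{eq:list}
\frac{\Pr[\omega_t\text{ is listed}]}{P(\omega_t\mid\omega_{t_0})}\gtrsim\frac{\big[\E[D(s,u)\mid\omega_t]-\theta_I\big]_+}{Z\,(u-t+1)} .
\end{align}
If $t$ is the split point of $I$, the factor $u-t+1$ can be omitted.

For $1\le\ell\le T$, the \emph{$\ell$-blocks} are the maximal nodes of length less than $R\ell$. They tile the root, and each has length at least $\ell$.

\section{Sampling states by covariance}

Lemmas~\ref{lem:move} and~\ref{lem:search} together let us sample states with large covariance. A difficulty remains: the search needs a fixed set of cells, whereas the set of light cells changes along the path. We handle it by first finding a time at which a random cell becomes light.

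\begin{lemma}
\label{lem:sample}
For each dyadic $q\le1$ there is a procedure that uses $\tO(1/q)$ queries and lists $\tO(1)$ states, such that every state $\omega$ at a time $t<T$ satisfies
\[
\frac{\Pr[\omega\text{ is listed}]}{P(\omega)}\gtrsim\frac1n+\frac{\|\Sigma_J(\omega)\|_{\Fr}^2}{n^2q\min\{1,qd\}},
\qquad J=\{c:M_c(\omega)\le q\}.
\]
\end{lemma}
\begin{proof}
Listing the state of a fresh path at a uniform time gives the term $1/n$.

Suppose that a search is started at a prefix of $\omega$, with cell set $J'$ and parameters $q,Z$. Let $f=\|\Sigma_{J\cap J'}(\omega)\|_{\Fr}$. We claim that if $f\ge16q$, then the left side of \eqref{eq:list} is
\begin{align}
\label{eq:one}
\gtrsim\frac{f^2}{nqZ}.
\end{align}
Take $\ell=\lceil16nq/f\rceil\le T$. By Lemma~\ref{lem:move}, the expected squared move over $[t,t+\ell]$ is at least $e=f^2/(2\min\{f,nq\})\ge f/2$. At most two $\ell$-blocks meet $(t,t+\ell)$, and the mean is constant beyond the root. By orthogonality, one of these blocks, $I=[s,u]$, has $\E[D(s,u)\mid\omega]\ge e/2$. Moreover $\theta_I\le f/16\le e/8$ and $u-t+1\lesssim\ell\le17nq/\min\{f,nq\}$. Now \eqref{eq:list} gives \eqref{eq:one}. Values $f<16q$ can be ignored below, since for them $f^2/(n^2q\min\{1,qd\})=O(1/n^2)$.

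If $qd\ge1$, we search from the empty state with all cells and $Z=n$. Then \eqref{eq:one} proves the lemma.

Now let $qd<1$. Put $\alpha=q/(4h+2)$ and $q_j=q+\alpha+4\alpha(h-j)$ for $0\le j\le h$. Give time $0$ order $0$, and give the odd multiples of $2^{h-j}$ in $[0,2^h)$ order $j$. A \emph{probe} at a time $v$ of order $j$ uses $\tO(1/q)$ queries to find a set $L(v)$ with
\[
\{c:M_c(\omega_v)\le q_j-\alpha\}\subseteq L(v)\subseteq\{c:M_c(\omega_v)\le q_j+\alpha\}.
\]
Draw a path, a uniform cell $c$, and a uniform $k\in\{0,\ldots,h\}$. Probe time $0$ and place a pointer there. For $j=1,\ldots,k$, probe the time $2^{h-j}$ steps after the pointer, and advance the pointer to that time if $c$ is absent from the result or if $j=k$. Let $v$ be the final position. Let $J'$ be $L(v)$ minus the sets found at the earlier positions of the pointer. If $v<T$ and $J'\ne\emptyset$, search from $\omega_v$ with $J'$ and $Z=2q|J'|$, using fresh continuations. The hypotheses of Lemma~\ref{lem:search} hold because $q_j+\alpha\le2q$.

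To analyze this, let $0=v_0<\cdots<v_r=t$ be the partial sums of the binary expansion of $t$, starting from its leading digit. Take independent probes at these prefixes of $\omega$, and set
\[
B_i=L(v_i)\setminus\bigcup_{j<i}L(v_j),\qquad f_i=\|\Sigma_{J\cap B_i}(\omega)\|_{\Fr}.
\]
Since $J\subseteq L(t)$, the sets $J\cap B_i$ partition $J$. Write $\Sigma_J(\omega)=AA^\top$, with corresponding row blocks $A_i$. Then
\begin{align}
\label{eq:blocks}
\|\Sigma_J(\omega)\|_{\Fr}^2=\Big\|\sum_iA_i^\top A_i\Big\|_{\Fr}^2\le\Big(\sum_if_i\Big)^2\le(h+1)\sum_if_i^2 .
\end{align}

Fix $i$. Condition on the initial path passing through $\omega_{v_i}$, and on the probes $L(v_0),\ldots,L(v_i)$, which we regard as drawn in advance. With probability $|B_i|/(nd(h+1))$, the chosen $k$ is the order of $v_i$ and $c\in B_i$. The pointer then follows $v_0,\ldots,v_i$, provided that $c$ belongs to every probe of order less than $k$ at a time after $v_i$. This is vacuous for $k=0$. For $k\ge1$, it suffices that $M_c$ stays below $q_{k-1}-\alpha=q_k+3\alpha$ after time $v_i$. Since $M_c(\omega_{v_i})\le q_k+\alpha$, the maximal inequality for nonnegative martingales shows that this has probability at least $2\alpha/(q_k+3\alpha)\ge\alpha/q$.

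Thus, with conditional probability $\gtrsim|B_i|/(nd)$, the search starts at $\omega_{v_i}$ with $J'=B_i$. By \eqref{eq:one}, this event contributes $\gtrsim f_i^2/(n^2q^2d)$ to the ratio in the lemma whenever $f_i\ge16q$. The events for different $i$ are disjoint. Averaging over the probes, summing over $i$, and applying \eqref{eq:blocks} completes the proof.
\end{proof}

\section{The tester}

Let $\zeta=\eps/(8dT)$ and $m_{\max}=4n/\zeta^2$. For dyadic $m\in[1,m_{\max}]$, a \emph{round of size $m$} runs the procedure of Lemma~\ref{lem:sample} for both distributions and all dyadic $q\in[1/m,1]$. It adds the empty state to the list and applies the local test of size $m$ to every listed state. A round costs $\tO(m)$ queries. Given a budget $B$, the tester runs $\lfloor B/m\rfloor$ rounds of each size, and rejects if any local test rejects. This division of the budget is the work investment strategy of \citet{levin}.

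Let $w(\omega)=\min\{P(\omega),Q(\omega)\}$. In this section, sums over states include only those with $w(\omega)>0$ and time less than $T$. Define
\[
\lambda_m(\omega)=\frac{\Pr[\text{a round of size $m$ lists }\omega]}{w(\omega)},\qquad
r(\omega)=\max_{m:\ \omega\text{ is $m$-detectable}}\frac{\lambda_m(\omega)}{m},
\]
where the maximum is over round sizes and is zero if there is none. We call $r(\omega)$ the \emph{rate} of $\omega$. The total $\Gamma=\sum_\omega w(\omega)r(\omega)$ measures the chance of rejection per query.

We group the differences between marginals by the size of their cells. For dyadic $p\in[\zeta,1]$, let
\[
C_p(\omega)=\{c\in J_p\setminus J_{p/2}:|\mu_c|>\zeta\},\qquad G_p(\omega)=\|\mu_{C_p}\|^2 .
\]
These sets partition the cells with $|\mu_c|>\zeta$.

\begin{lemma}
\label{lem:rate}
There is a threshold $\rho\gtrsim n^{-1/2}$ with the following property. Suppose that no prefix of $\omega$ has rate at least $\rho$, and that $G=G_p(\omega)>0$. Then for some dyadic $m\ge1$, with $q=\max\{p,1/m\}$,
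\begin{align}
\label{eq:r}
r(\omega)\gtrsim\frac1{nm}+\frac{mG^2}{n^2q\min\{1,qd\}} .
\end{align}
\end{lemma}
\begin{proof}
Take the least dyadic $m\ge1$ with $mG>F_{4q}$, where $q=\max\{p,1/m\}$. Since $F_{4q}\le2n$ and $G>\zeta^2$, we have $m\le m_{\max}$. Since $C_p\subseteq J_q$, the state is $m$-detectable.

If $m\ge2$, minimality gives $F_{\min\{1,8q\}}\ge mG/2$. Apply Lemma~\ref{lem:sample} at level $\min\{1,8q\}$ to the distribution that contributes more to this quantity. Dividing by $m$ gives \eqref{eq:r}.

If $m=1$, we must show that $\lambda_1(\omega)\gtrsim1/n+G^2/n^2$. Lemma~\ref{lem:sample} gives the first term, so assume $G>\sqrt n$. Put $g=G/(h+2)^2$ and $\ell=\lceil8n/g\rceil$, which is at most $T$ for large $n$. Every round runs, for both distributions, the search from the empty state with all cells, $q=1$ and $Z=n$. We use these two searches.

A state with $\|\mu\|^2\ge g$ is $m'$-detectable for some round size $m'\le2(g+F_1)/g$. If it also satisfies
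\begin{align}
\label{eq:early}
\lambda_1\gtrsim(g+F_1)/n,
\end{align}
then its rate is $\gtrsim g/n\gtrsim n^{-1/2}$. We take $\rho$ to be this lower bound, with the implicit factor in \eqref{eq:early} as obtained below. By assumption, no prefix of $\omega$ is such a state. The empty state satisfies \eqref{eq:early}, because it is always listed and $g+F_1\le4n$. Hence $\|\mu(\omega_0)\|^2<g$.

Let $t$ be the time of $\omega$, and let $I^*=[s,u]$ be the $\ell$-block with $s\le t<u$. Let $0=s_0<\cdots<s_k=s$ be the distinct left endpoints of $I^*$ and its ancestors, so that $k\le h$, and put $s_{k+1}=t$. Since $\|\mu(\omega_t)\|\ge(h+2)\sqrt g$, some $j\le k$ satisfies
\[
\|\mu(\omega_{s_{j+1}})\|\ge\|\mu(\omega_{s_j})\|+\sqrt g .
\]
In particular $\|\mu(\omega_{s_{j+1}})\|^2\ge g$, and $D(s_j,s_{j+1})\ge g/4$ for at least one of the two distributions.

Suppose that $j<k$. Then $v=s_{j+1}$ is the split point of an ancestor $[s_j,u']$ whose right child contains $I^*$. For each distribution, \eqref{eq:list} gives
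\[
\lambda_1(\omega_v)\gtrsim\frac1n\Big[D(s_j,v)+\E[D(v,u')\mid\omega_v]-g/8\Big].
\]
The bracket is at least $g/8$ for one distribution. For the distribution with the larger covariance norm it is at least $F_1(\omega_v)/2-g/4$, by Lemma~\ref{lem:move} and $u'-v\ge\ell$. The larger of these two bounds is at least $(g+F_1(\omega_v))/16$. So $\omega_v$ satisfies \eqref{eq:early}, which we have excluded.

Therefore $j=k$. Applying \eqref{eq:list} to $I^*$ gives $\lambda_1(\omega)\gtrsim g/(n\ell)\gtrsim G^2/n^2$.
\end{proof}

The next lemma bounds total variation by the same quantities. It combines the two chain rules used in earlier testers, one for total variation \citep{bc} and one for $\chi^2$-divergence \citep{afl}. We need the freedom to choose between them separately for each group of cells.

Let $\mathcal S$ be the set of states with rate at least $\rho$ that have no proper prefix with that property. Let $\mathcal A$ be the set of pairs $(\omega,p)$ such that $G_p(\omega)>0$ and $\omega$ has no prefix in $\mathcal S$.

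\begin{lemma}
\label{lem:chain}
If $\TV(P,Q)>\eps$, then for every partition $\mathcal A=\mathcal A_1\cup\mathcal A_2$,
\begin{align}
\label{eq:chain}
\frac\eps8\le\sum_{\omega\in\mathcal S}w(\omega)
+\sum_{(\omega,p)\in\mathcal A_1}w(\omega)\sqrt{\frac{d\,G_p(\omega)}n}
+\Big(\sum_{(\omega,p)\in\mathcal A_2}w(\omega)\frac{G_p(\omega)}{np}\Big)^{1/2}.
\end{align}
\end{lemma}
\begin{proof}
Work under $\bar P=(P+Q)/2$, for which $z_t=P(\omega_t)/(P(\omega_t)+Q(\omega_t))$ is a martingale. All coordinates have been revealed by time $T-1$ with probability at least $1/2$, independently of $X$. The two laws of $\omega_{T-1}$ are therefore at distance at least $\eps/2$, which means that $\E|z_{T-1}-z_0|\ge\eps/4$.

The martingale is constant once $w=0$. At any other state put $y=z(1-z)$, so that $\bar P(\omega)y\le w(\omega)/2$. The next step reveals cell $c$ with probability $\bar M_c/n$ and changes $z$ by $y\mu_c/\bar M_c$, where
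\[
\bar M_c=zM^P_c+(1-z)M^Q_c\ge y\max\{M^P_c,M^Q_c\}.
\]
After a state in $\mathcal S$, the remaining change in $z$ has expected absolute value at most $2y$, since $z$ stays in $[0,1]$. This gives the first term of \eqref{eq:chain}.

Split each earlier increment into three parts, according to whether the revealed cell has $|\mu_c|\le\zeta$, lies in a group from $\mathcal A_1$, or lies in a group from $\mathcal A_2$. Subtract from each part its conditional mean. This leaves their sum unchanged.

A centered part supported on a set $C$ of cells has conditional absolute mean at most $2y\|\mu_C\|_1/n$. The first parts therefore contribute at most $Td\zeta=\eps/8$ in total. The second parts contribute at most the second term of \eqref{eq:chain}, because $\|\mu_{C_p}\|_1\le\sqrt{ndG_p}$. The third parts are martingale differences, and a group $C_p$ adds at most
\[
\sum_{c\in C_p}\frac{y^2\mu_c^2}{n\bar M_c}\le\frac{2yG_p}{np}
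\]
to their conditional variance. Orthogonality and Cauchy--Schwarz give the third term.
\end{proof}

Matching the terms of \eqref{eq:chain} against the rates in \eqref{eq:r} yields the upper bound.

\begin{theorem}
\label{thm:upper}
Equivalence of two arbitrary distributions on $[d]^n$ can be tested with $\tO(B^*)$ subcube queries, where $B^*$ is given in \eqref{eq:rate}. The running time is polynomial in $n$, $d$ and $1/\eps$.
\end{theorem}
\begin{proof}
If $P=Q$, every listed state has positive probability under both distributions, and all local tests accept. Suppose that $\TV(P,Q)>\eps$. Apply Lemma~\ref{lem:rate} to each pair in $\mathcal A$. Put the pair in $\mathcal A_2$ if $q=p$, and in $\mathcal A_1$ otherwise.

For a pair in $\mathcal A_2$, the AM--GM inequality gives
\[
r(\omega)\gtrsim\frac1{nm}+\frac{mG^2}{n^2p^2d}\ge\frac1{\sqrt{nd}}\cdot\frac G{np}.
\]
For a pair in $\mathcal A_1$ we have $q=1/m$. With $x=\sqrt{dG/n}$, the weighted AM--GM inequality gives
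\[
r(\omega)\gtrsim\frac1{nm}+\max\Big\{\frac{m^3x^4}{d^3},\frac{m^2x^4}{d^2}\Big\}
\ge\max\Big\{\frac x{(nd)^{3/4}},\frac{x^{4/3}}{(nd)^{2/3}}\Big\}.
\]
There are $\tO(1)$ values of $p$, so $\sum_{\mathcal A}wr\lesssim\Gamma$ and $\sum_{\mathcal A}w\lesssim n$. Substituting into \eqref{eq:chain}, and using H\"older's inequality for the bound involving $x^{4/3}$, we obtain
\[
\eps\lesssim\sqrt n\,\Gamma+\min\big\{(nd)^{3/4}\Gamma,\ (nd^{2/3}\Gamma)^{3/4}\big\}+\big(\sqrt{nd}\,\Gamma\big)^{1/2}.
\]
Whichever term is largest, it follows that $\Gamma\gtrsim1/B^*$.

Let $\chi_m$ be the probability that a round of size $m$ lists an $m$-detectable state. Lists have length $\tO(1)$, so $\sum_m\chi_m/m\gtrsim\Gamma$. Some round size therefore has $\chi_m\gtrsim m/B^*$. Choose $B=\tO(B^*)$ large enough that this implies $\chi_m\ge10m/B$. Then $m\le B/10$, and one of the $\lfloor B/m\rfloor$ rounds of this size rejects with probability at least $1-e^{-9}$. The tester makes $\tO(B)$ queries, and each of its steps takes polynomial time.
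\end{proof}

The first term of \eqref{eq:rate} is caused by cells of small probability. Suppose that every conditional marginal of an unfixed coordinate under $P$ is at least $\alpha$. Then $p\ge\alpha$ for all pairs in $\mathcal A$, and \eqref{eq:r} gives $r\gtrsim G/n^{3/2}\ge(\alpha/\sqrt n)\,G/(np)$. Putting all pairs in $\mathcal A_2$ shows that $\tO(\sqrt n/(\alpha\eps^2))$ queries suffice. For example, $\alpha$ is a constant when $P$ is an unknown Ising model with bounded field and bounded total interaction at each site.

\section{A matching lower bound}

The construction below hides light cells among heavy ones, following \citet{cdvv}, \citet{dk} and \citet{cdks}. We choose the fraction of heavy cells so that it covers every alphabet size. We also use the following result of \citet{bgkv}, due for $d=2$ to \citet{cdks}: for $\eps$ below an absolute constant, distinguishing the uniform distribution on $[d]^n$ from product distributions $\eps$-far from it requires $\Omega(\sqrt{nd}/\eps^2)$ samples.

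\begin{theorem}
\label{thm:lower}
There is an absolute constant $\eps_0>0$ such that, for all $n\ge1$, $d\ge2$ and $\eps\le\eps_0$, every equivalence tester makes $\Omega(B^*)$ subcube queries. This holds even if $P$ and $Q$ are product distributions.
\end{theorem}
\begin{proof}
Resampling each coordinate uniformly with probability $\eps/(4n)$ gives a product distribution full support, and moves it by at most $\eps/4$. A subcube query to the result is simulated by taking one sample, adding this noise, and overwriting the fixed coordinates. It therefore suffices to prove a sample lower bound for products at distance greater than $2\eps$. The cited result gives the term $\sqrt{nd}/\eps^2$. For the other term we may assume that $nd$ is large, since otherwise that term is $O(1/\eps^2)$.

Suppose that a tester takes $m$ samples from each distribution, where $m$ is at most a small constant $c_1$ times the minimum in \eqref{eq:rate}. Give each of the $N=n(d-1)$ cells $(i,\sigma)$ with $\sigma<d$ an independent Poisson clock. Coordinate $i$ takes the symbol whose clock rings first during $[0,1]$, or the symbol $d$ if none rings. This defines a product distribution. We can generate $m$ samples from it given the total number of rings of each clock over $m$ units of time, so we may give the tester these counts.

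Put $\varphi=\frac12\min\{1,m/d\}$ and $\lambda=4000\eps/N$. Independently for each cell, choose its pair of rates under $P$ and $Q$ as follows. With probability $\varphi$ the cell is heavy, with rates $(1/m,1/m)$. Otherwise its rates are $(\lambda,\lambda)$ in the null case, and are $(2\lambda,0)$ or $(0,2\lambda)$ with equal probability in the alternative case. In the null case $P=Q$.

Let $y=m\lambda$, which is at most $1$ for small $c_1$. The null and alternative laws of the counts $(j,k)$ of a cell agree when $j+k\le1$. Elsewhere they differ by at most $(2y)^{j+k}/(j!k!)$, and both are at least $\varphi e^{-2}/(j!k!)$. Their $\chi^2$-divergence is thus at most
\[
\frac{e^2}{\varphi}\sum_{l\ge2}\frac{(8y^2)^l}{l!}=O(y^4/\varphi).
\]
The Kullback--Leibler divergence between the two laws of all counts is therefore
\[
O\Big(\frac{Ny^4}{\varphi}\Big)=O\Big(\frac{m^4\eps^4}{(nd)^3}+\frac{m^3\eps^4}{n^3d^2}\Big)=O(c_1^3).
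\]

It remains to check that $P$ and $Q$ are usually far apart in the alternative case. In coordinate $i$, let $A_i$ be the total $P$-rate of the cells of type $(2\lambda,0)$, and let $V_i$ be the total rate of the heavy cells. For small $\eps_0$ we have $A_i\le1$. Each cell has type $(2\lambda,0)$ with probability between $1/4$ and $1/2$, so $\sum_iA_i\ge1000\eps$ with probability at least $0.99$. Conditionally on a given cell having this type, $V_i$ has mean at most $1/2$. Hence
\[
\E\sum_iA_i\one\{V_i>100\}\le N\lambda/200=20\eps .
\]
By Markov's inequality, $\sum_{i:V_i\le100}A_i\ge500\eps$ with probability at least $0.95$.

Under $P$, coordinate $i$ takes a symbol that is impossible under $Q$ with probability at least $A_i/(1+A_i+V_i)$. On the event just described, this gives $\TV(P,Q)\ge1-e^{-500\eps/102}>2\eps$. A valid tester would thus distinguish the two laws of the counts with constant advantage. For small $c_1$ this contradicts Pinsker's inequality.
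\end{proof}

\section{Conclusions}

We determined the query complexity of equivalence testing with subcube conditioning, up to polylogarithmic factors, jointly in the dimension, the alphabet size and the distance. For $n=1$ the rate is that of \citet{cdvv} for unstructured distributions. For $d=2$ it is that of \citet{cdks} for product distributions, now without any assumption of independence. \citet{afl} also consider a stronger oracle that restricts each coordinate to an arbitrary subset of $[d]$. Encoding symbols in binary and applying Theorem~\ref{thm:upper} gives $\tO(n^{3/4}/\eps+\sqrt n/\eps^2)$ queries in that model, with only polylogarithmic dependence on $d$.

We have not optimized the logarithmic factors, and their exponent is large. It remains open whether general distributions can be tested within a constant factor of the cost for products. Our search also uses polylogarithmically many stages of adaptivity, and it would be useful to know how many are needed to attain \eqref{eq:rate}.

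\end{document}
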